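# HILBERT BASES, SEPARATION ORACLES AND DUAL SOLUTIONS WITH SMALL DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A totally dual integral system has integer optimal dual solutions. When it is accessible only through a separation oracle, however, the ellipsoid method returns a fractional one, whose denominators may be exponential. Sebő (1990) proposed a way of finding integer solutions in this model, under a conjecture that was later disproved.

We give an unconditional substitute. Consider a totally dual integral system describing a full dimensional pointed polyhedron, whose rows and primitive edge directions are polynomially bounded. For every integer objective function with a finite optimum, and every integer $k$ above a polynomial threshold, we compute a $1/k$-integral optimal dual solution in deterministic polynomial time. An integer one is computed whenever every edge leaving the optimal face at some optimal vertex loses at least this threshold. An integer one with at most $2n-1$ positive variables is also computed for all but an $\varepsilon$-fraction of the objective functions in any box of side $\mathrm{poly}(n)/\varepsilon$. These results apply to every clutter with the max-flow min-cut property. The same proof gives a polynomial Frobenius type bound for vector systems that generate the lattice of each face of their cone.

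## 1. Introduction

An integer minimax theorem asserts the existence of two optimal objects. The primal one can be found as soon as the corresponding polyhedron has a separation algorithm, by the results of Grötschel, Lovász and Schrijver (1981, 1988). Their method also finds a basic optimal dual solution. This need not be integer, and the general bound on its denominators, Cramer's rule, is exponential even for 0-1 matrices. Integer dual solutions have therefore been constructed by a separate argument for each theorem. *How much of a minimax theorem becomes constructive merely because the theorem is true?*

A system $Ax\le b$, with $A$ integer, is *totally dual integral* (TDI) if the dual of $\max\{wx:Ax\le b\}$ has an integer optimal solution for every integer $w$ with a finite optimum. For a system listed row by row, Chandrasekaran (1981) finds such a solution in polynomial time; see also Schrijver (1986, Chapter 22). Most combinatorial systems, though, have exponentially many rows.

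Sebő (1990, Section 5) considered systems given by a separation oracle. He sketched an algorithm assuming his Conjecture D, which states that every Hilbert basis can be uncrossed with a polynomially computable objective function. That conjecture fails in dimension four (Bouvier and Gonzalez-Sprinberg (1995)). Its weakest consequence in his paper, the integer Carathéodory property, fails in dimension six (Bruns, Gubeladze, Henk, Martin and Weismantel (1999)).

The positive results that remain do not settle the oracle question.

- Sebő's strong Hilbert bases and the polyhedra of Gijswijt and Regts (2012) are special classes.
- Cook, Fonlupt and Schrijver (1986), Sebő (1990), and Aliev, Henk, Hogan, Kuhlmann and Oertel (2024) bound the size of a decomposition. Their proofs round a fractional solution and then use the *existence* of a decomposition of the remainder.
- The unimodular covers of Oertel and Wengiel (2026) are constructive, but their generators need not be rows of the system.

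Integrality promises can also be hard to exploit, as Del Pia (2026) shows for polytopes of Chvátal rank one.

Let $\alpha,\beta$ be positive integers. Throughout, lengths are Euclidean and
$$\Delta:=\alpha\beta,\qquad K:=24\,n^7\Delta^4 .$$
We call a rational system $Ax\le b$ in $n$ variables *$(\alpha,\beta)$-bounded* if

- the rows of $A$ are integer vectors of length at most $\alpha$;
- $P:=\{x:Ax\le b\}$ is full dimensional and has a vertex;
- every edge of $P$, bounded or not, is parallel to an integer vector of length at most $\beta$.

For a 0-1 polytope described by $0,\pm1$ rows we may take $\alpha=\beta=\lceil\sqrt n\,\rceil$, and then $\Delta\le 2n$.

An objective function $w$ has *margin at least $K$* if, at some optimal vertex, each primitive integer edge direction $e$ satisfies $we=0$ or $we\le -K$.

**Theorem 1.1** *Let $Ax\le b$ be an $(\alpha,\beta)$-bounded TDI system, where $P$ is given by a separation oracle. There are deterministic polynomial algorithms that do the following, for $w\in\mathbb Z^n$ with a finite optimum.*

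**a.** *Given any integer $k\ge K$, find a $1/k$-integral optimal dual solution.*

**b.** *If $w$ has margin at least $K$, find an integer optimal dual solution.*

**c.** *Find an integer optimal dual solution with at most $2n-1$ positive variables, or report failure. If $0<\varepsilon\le1$ and $N\ge 8n^3\Delta^3/\varepsilon$, then every box $w_0+\{1,\dots,N\}^n$ with $w_0\in\mathbb Z^n$ contains at most $\varepsilon N^n$ such vectors $w$ on which the algorithm fails.*

For instance, if $\Delta$ is polynomial in $n$, an exactly optimal dual solution with $O(\log n)$ binary places can always be computed. The theorem stops short of the full conclusion Sebő aimed at: it does not give $k=1$ for every objective function.

We now fix the terminology. A *cone* is a pointed rational polyhedral cone $C\subseteq\mathbb R^n$, and $\Lambda(C):=\mathbb Z^n\cap\operatorname{lin}C$. The *Hilbert basis* $H(C)$ consists of the non-zero integer vectors of $C$ that are not sums of two such vectors. It contains the primitive vectors of the extreme rays. Its elements are at most $n$ times as long as the longest of these, and $H(F)=H(C)\cap F$ for every face $F$ (see Schrijver (1986, Section 16.4)).

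An oracle is a fixed function. It comes with a bound on the encoding length of the inequalities of its polyhedron. "Polynomial" means polynomial in $n$, in this bound, and in the binary length of the other data, including $\alpha$ and $\beta$. We use the following consequences of Grötschel, Lovász and Schrijver (1988, Sections 6.4 and 6.5) without further reference. For a polyhedron given by a separation oracle, one can in polynomial time

- optimize a linear function;
- find the affine hull and a relative interior point;
- find a violated facet inequality for a point of the affine hull outside the polyhedron;
- if the polyhedron is a cone, write any of its rational points as a non-negative combination of at most $n$ extreme vectors.

In particular we can find the smallest face of a cone $C$ containing $w$, since it has the same linear hull as $C\cap(w-C)$.

Section 2 shows how to find Hilbert basis elements that generate the lattice. Section 3 uses them to decompose vectors, and Section 4 proves Theorem 1.1. Sections 5 and 6 contain examples and an existence theorem for systems that are not TDI.

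## 2. Finding a lattice basis

Gerards and Sebő (1987) proved that every Hilbert basis contains a basis of its lattice. On the other hand, recognizing a Hilbert basis element is coNP-complete (Tardos; see Sebő (1990, Theorem 5.1)). Such a lattice basis can nevertheless be computed, with no boundedness assumption. As in Chandrasekaran's algorithm, we round the optima of successive linear programs. Here a chain of faces makes every rounding feasible.

**Theorem 2.1** *Let $C$ be a cone of dimension $d\ge1$, given by a separation oracle. One can find in polynomial time a basis $h_1,\dots,h_d$ of $\Lambda(C)$ contained in $H(C)$. If a facet of $C$ is prescribed, $h_1,\dots,h_{d-1}$ can be chosen in it.*

**Proof.** Find faces $\{0\}=F_0\subset F_1\subset\dots\subset F_d=C$ with $\dim F_i=i$, where $F_{d-1}$ is the prescribed facet if there is one. This is possible because, for $0\ne v\in\operatorname{lin}F_i$, one of $v$ and $-v$ violates a facet inequality of $F_i$.

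Using the Hermite normal form, choose a basis of $\Lambda(C)$ whose first $i$ members form a basis of $\Lambda(F_i)$, for every $i$. We work in the coordinates $\xi_1,\dots,\xi_d$ of this basis, with signs chosen so that $\xi_i\ge0$ on $F_i$.

Fix $i$. We construct $h_i\in F_i$ with $i$-th coordinate $1$ by fixing its coordinates $j=i-1,\dots,1$ in turn. Let $Q$ be the set of points of $F_i$ that agree with the coordinates already fixed. Initially $Q$ is non-empty. When coordinate $j$ is considered, the recession cone of $Q$ is
$$F_i\cap\operatorname{lin}F_j=F_j .$$
On $F_j$ the function $\xi_j$ is non-negative and not identically zero. Hence $\xi_j(Q)$ is a half line $[\mu,\infty)$. Compute $\mu$ and fix $\xi_j:=\lceil\mu\rceil$. The next set $Q$ is again non-empty.

By construction, $h_i$ is the lexicographically smallest integer point of $F_i$ with $\xi_i=1$, the coordinates being compared in decreasing order of their indices.

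Suppose $h_i=u+v$ with non-zero integer $u,v\in C$. Both lie in $F_i$, so we may assume $\xi_i(u)=1$ and $\xi_i(v)=0$. Let $j<i$ be the largest index with $\xi_j(v)\ne0$. Then $v\in F_j$, whence $\xi_j(v)>0$. So $u$ is lexicographically smaller than $h_i$, a contradiction. Thus $h_i\in H(C)$.

The vectors $h_i$ form a triangular matrix with unit diagonal, so they are a basis of $\Lambda(C)$. Every number we fix is a coordinate of an element of $H(C)$, and therefore has polynomial size.

Q.E.D.

We shall use three outputs of this algorithm. Let $F\neq\{0\}$ be a cone and $F'$ a facet of $F$. Let $\ell=\ell_{F,F'}$ be the linear function on $\operatorname{lin}F$ that vanishes on $F'$, is non-negative on $F$, and maps $\Lambda(F)$ onto $\mathbb Z$.

- $a(F):=h_1$ is an element of $H(F)$.
- $z(F):=h_1+\dots+h_{\dim F}$ is in the relative interior of $F$. We put $z(\{0\}):=0$.
- $u(F,F')$ is the last vector obtained when $F'$ is prescribed. It belongs to $H(F)$, and $\ell(u(F,F'))=1$.

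## 3. Decomposing vectors with a margin

A cone $C$ is *$(\alpha,\beta)$-bounded* if the elements of $H(C)$ have length at most $\alpha$ and
$$C=\{v\in\operatorname{lin}C:\ gv\ge0\text{ for all }g\in G\}$$
for a finite set $G\subseteq\mathbb Z^n$ of vectors of length at most $\beta$. The algorithms do not know $G$. Every face $F$ is again $(\alpha,\beta)$-bounded, with the same $G$. For $g\in G$ we have
$$0\le gh\le\Delta\quad(h\in H(C)),\qquad gz(F)\ge1\ \text{ unless $g$ vanishes on }F. \tag{3.1}$$

If $F'$ is a facet of $F$, some $g\in G$ vanishes on $F'$ but not on $F$. Its restriction to $\operatorname{lin}F$ is a positive integer multiple of $\ell_{F,F'}$. Therefore
$$\ell_{F,F'}(h)\le\Delta\qquad(h\in H(F)). \tag{3.2}$$

**Theorem 3.1** *Let $C$ be an $(\alpha,\beta)$-bounded cone given by a separation oracle. Let $w\in C\cap\mathbb Z^n$ satisfy $gw=0$ or $gw\ge K$ for every $g\in G$. Then $w$ can be written in polynomial time as a non-negative integer combination of $H(C)$.*

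The basis of Theorem 2.1 expresses every lattice vector, but possibly with exponentially large negative coefficients. Our first lemma keeps the negative part small, by letting the chain of faces depend on the vector. It follows the descent through faces used for strong Hilbert bases by Sebő (1990, Theorem 3.1), and repairs each step that would be fractional.

The *weight* of a non-negative combination is the sum of its coefficients.

**Lemma 1** *Let $C$ be as in Theorem 3.1, and let $x\in\Lambda(C)$ have length at most $R$, where $R$ is an integer. One can find in polynomial time non-negative integer combinations $x^+$ and $x^-$ of $H(C)$ such that $x=x^+-x^-$ and the weight of $x^-$ is at most $n\beta R+n^2\Delta^2$.*

**Proof.** Start with $F:=C$ and $v:=x+\beta R\,z(C)$. By (3.1), $v\in F$.

Suppose $F\ne\{0\}$ and $v\in F\cap\mathbb Z^n$. Put $a:=a(F)$, and let $m\ge0$ be the largest integer with $v-ma\in F$. Find a facet $F'$ of $F$ whose inequality $\ell\ge0$ is violated by $v-(m+1)a$. Then $\rho:=\ell(v-ma)$ is an integer, and by (3.2),
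$$0\le\rho<\ell(a)\le\Delta .$$
Let
$$v':=v-ma-\rho\,u(F,F')+\Delta^2z(F'). \tag{3.3}$$

We claim that $v'\in F'$. First, $\ell(v')=0$, so $v'\in\operatorname{lin}F'$. Hence $gv'=0$ for every $g\in G$ that vanishes on $F'$. For any other $g\in G$, (3.1) gives
$$gv'\ge 0-\rho\Delta+\Delta^2\ge0 .$$

Continue with $F'$ and $v'$. After at most $n$ steps we reach the zero vector. Let $x^+$ collect the terms subtracted along the way, and $x^-$ those added. The initial addition has weight at most $n\beta R$, and each later one has weight at most $n\Delta^2$.

Some $g\in G$ has $ga\ge1$, so $m\le gv\le\beta\|v\|$. Thus $\|v'\|\le(1+\Delta)\|v\|+2n\alpha\Delta^2$, and all numbers have polynomial size.

Q.E.D.

To cancel a negative part, we want to set its elements aside before rounding a fractional decomposition. But the remainder of the rounding depends on what was set aside. The second lemma breaks this circle by providing one short list that serves every possible remainder. Its use of binary expansions resembles the gadget matrices of lattice cryptography (Micciancio and Peikert (2012)).

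Put $L:=\lfloor\log_2(n\alpha^n)\rfloor+1$. Note that $L\le n\alpha$.

**Lemma 2** *Let $h_1,\dots,h_d$ be a basis of a lattice $\Lambda\subseteq\mathbb Z^n$, with $\|h_j\|\le\alpha$. One can find in polynomial time a list $X$ of at most $4n^2L$ vectors of $\Lambda$, repetitions allowed, each of length at most $5n^3\alpha$, with the following property. Every $r\in\Lambda$ with $\|r\|\le n\alpha$ is the sum of a sublist of $X$, and this sublist can be found in polynomial time.*

**Proof.** By orthogonalization and scaling, find a rational orthogonal basis $b_1,\dots,b_d$ of $\operatorname{lin}\Lambda$ with $2n^2\alpha\le\|b_i\|\le4n^2\alpha$. Round down the coordinates of $b_i$ in the basis $h_1,\dots,h_d$. This gives $f_i\in\Lambda$ with $\|f_i-b_i\|\le n\alpha$, and hence $\|f_i\|\le5n^2\alpha$. For real numbers $\mu_i$,
$$\Big\|\sum_i\mu_if_i\Big\|\ \ge\ 2n^2\alpha\Big(\sum_i\mu_i^2\Big)^{1/2}-n\alpha\sum_i|\mu_i|\ \ge\ n\alpha\sum_i|\mu_i|. \tag{3.4}$$
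In particular the $f_i$ are linearly independent.

For $1\le j\le d$ and $0\le l<L$, write $2^lh_j$ in the basis $f_1,\dots,f_d$ and replace each coordinate by its fractional part. The resulting vector $x_{jl}$ belongs to $\Lambda$ and has length at most $5n^3\alpha$. Let $X$ contain each of $x_{jl}$ and $-x_{jl}$ once, and each of $f_i$ and $-f_i$ exactly $nL$ times. Then $|X|\le4n^2L$.

Now let $r=\sum_jc_jh_j\in\Lambda$ with $\|r\|\le n\alpha$. The Gram determinant of the $h_j$ is a positive integer. Cramer's rule and Hadamard's inequality therefore give $|c_j|\le n\alpha^n<2^L$. Write $c_j=\sum_{l<L}\epsilon_{jl}2^l$ with $\epsilon_{jl}\in\{0,1,-1\}$. Then
$$r-\sum_{j,l}\epsilon_{jl}x_{jl}=\sum_i\mu_if_i$$
with integers $\mu_i$.

In the basis $f_1,\dots,f_d$, the coordinates of $r$ have absolute value at most $1$, by (3.4). Those of $\sum\epsilon_{jl}x_{jl}$ have absolute value less than $nL$. So $|\mu_i|\le nL$, and we have found the sublist.

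Q.E.D.

**Proof of Theorem 3.1.** We may assume $w\ne0$. Replace $C$ by its smallest face containing $w$, and discard the members of $G$ that vanish on it. Now $gw\ge K$ for all $g\in G$.

Apply Lemma 2 to the basis given by Theorem 2.1. For each $x$ in the list $X$, compute $x=x^+-x^-$ by Lemma 1. The weight of $x^-$ is at most $5n^4\Delta+n^2\Delta^2\le6n^4\Delta^2$. Put
$$s:=\sum_{x\in X}x^- .$$
By (3.1), for every $g\in G$,
$$gs\le4n^2L\cdot6n^4\Delta^2\cdot\Delta\le24n^7\Delta^4=K .$$
Hence $w-s\in C$.

Write $w-s=\sum_i\lambda_ia_i$ with $\lambda_i\ge0$, using at most $n$ primitive extreme vectors $a_i\in H(C)$. The remainder $r:=\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)a_i$ belongs to $\Lambda(C)$ and has length at most $n\alpha$. So it is the sum of a sublist $Y$ of $X$. We obtain
$$w=\sum_i\lfloor\lambda_i\rfloor a_i+\sum_{x\in Y}x^++\sum_{x\in X\setminus Y}x^- ,$$
which is a non-negative integer combination of $H(C)$.

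Q.E.D.

## 4. Totally dual integral systems

We use the characterization of Giles and Pulleyblank (1979), see Schrijver (1986, Theorem 22.5). *A system is TDI if and only if, for every face of $P$, each integer vector in the normal cone of that face is a non-negative integer combination of the rows active on it.*

Let the system be as in Theorem 1.1. Its normal cones are pointed, since $P$ is full dimensional. By the characterization, every element of the Hilbert basis of a normal cone is an active row. Consequently, a decomposition of $w$ in the Hilbert basis of a normal cone containing it is an optimal dual solution, by complementary slackness.

The normal cone at a vertex is $(\alpha,\beta)$-bounded, with $G$ consisting of the negatives of the primitive edge directions at that vertex. Every other normal cone is a face of such a cone.

Normal cones also have separation oracles. Let $x_0$ be a relative interior point of a face of $P$. If $c$ is not in the normal cone of that face, optimizing $c$ gives $x\in P$ with $c(x-x_0)>0$. Then $x-x_0$ separates $c$ from the cone.

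**Proof of Theorem 1.1.** For b, find the smallest normal cone containing $w$. It is a face of the normal cone at every optimal vertex, so Theorem 3.1 applies to it. For a, note that $kw$ has margin at least $k$. Apply b to $kw$ and divide by $k$.

For c we descend through faces as in Lemma 1, but add nothing. We describe a normal cone by the reduced echelon form of the equations of the corresponding face of $P$, and always call the algorithm of Section 2 with these descriptions. Then $a(F)$, $z(F)$ and $u(F,F')$ depend only on the cones, and not on $w$.

Let $F_1$ be the normal cone with $w$ in its relative interior, and let $v_1:=w$. While $F_j\ne\{0\}$, perform the following step.

*Step $j$.* Put $a_j:=a(F_j)$, and let
$$\lambda_j:=\max\{\lambda:v_j-\lambda a_j\in F_j\},\qquad y_j:=v_j-\lambda_ja_j .$$
Fail unless $y_j$ lies in the relative interior of a facet $F_{j+1}$ of $F_j$. By the maximality of $\lambda_j$, this facet does not contain $a_j$. With $\ell=\ell_{F_j,F_{j+1}}$, put
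$$\rho_j:=\ell(v_j-\lfloor\lambda_j\rfloor a_j),\qquad v_{j+1}:=v_j-\lfloor\lambda_j\rfloor a_j-\rho_j\,u(F_j,F_{j+1}).$$
Fail unless $v_{j+1}\in F_{j+1}$.

Here $\rho_j$ is an integer with $0\le\rho_j<\ell(a_j)\le\Delta$, and the sizes of the numbers are bounded as in Lemma 1. A step in dimension one never fails and has $\rho_j=0$. So a successful run decomposes $w$ with at most $2n-1$ active rows.

It remains to count the failures. Suppose $w$ fails at step $j$. By the maximality of $\lambda_j$, some facet of $F_j$ contains $y_j$ but not $a_j$. Fix such a facet $F'(w)$, and put $z_w:=z(F'(w))$.

**Claim** *For every integer $t\ge\Delta^2$, the vector $w+tz_w$ passes steps $1,\dots,j$, and the cone it reaches after step $j$ is $F'(w)$.*

Since $z_w\in F_1$, the new run also starts with $F_1$. Suppose it enters a step $i<j$ with the cone $F_i$ and the vector $v_i+tz_w$. As $z_w\in F_{i+1}$, the point $y_i+tz_w$ is in the relative interior of $F_{i+1}$. Hence $\lambda_i$, $F_{i+1}$ and $\rho_i$ are unchanged, and the step produces $v_{i+1}+tz_w\in F_{i+1}$.

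At step $j$, the point $y_j+tz_w$ is in the relative interior of $F'(w)$, which does not contain $a_j$. So $\lambda_j$ is unchanged and the facet selected is $F'(w)$. The next vector has the form (3.3), with $t$ in place of $\Delta^2$. The computation following (3.3) shows that it lies in $F'(w)$. The Claim is proved.

We finish with an injection, in the manner of Ta-Shma's (2015) proof of the isolation lemma. Let $W_j$ be the set of vectors in the box that fail at step $j$, and let $M:=\lceil3n/\varepsilon\rceil\le4n/\varepsilon$. Consider the map
$$(w,m)\longmapsto w+m\Delta^2z_w\qquad(w\in W_j,\ 1\le m\le M).$$

Suppose $(w,m)$ and $(\bar w,\bar m)$ have the same image. Running the algorithm on this image shows, by the Claim, that $F'(w)=F'(\bar w)$. Hence $z_w=z_{\bar w}$. If $m<\bar m$, then $w=\bar w+(\bar m-m)\Delta^2z_{\bar w}$ passes step $j$, a contradiction. By symmetry $m=\bar m$, so the map is injective.

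Since $\|z_w\|\le n\alpha$, the image lies in a box whose number of integer points per side is at most
$$N+2M\Delta^2n\alpha\le N(1+1/n).$$
Therefore $M|W_j|\le3N^n$. Summing over $j\le n$ gives at most $3nN^n/M\le\varepsilon N^n$ failures.

Q.E.D.

## 5. Combinatorial examples

In each example the minimax theorem is used only as a fact. No part of its proof enters the algorithm.

### I. Clutters with the max-flow min-cut property

Let $\mathcal B$ be a clutter of non-empty subsets of an $n$-element set. A *cover* is a set meeting every member. For $w\in\mathbb Z^n_+$, let $\tau(w)$ be the minimum weight of a cover. The clutter has the *max-flow min-cut property* if the system
$$x\ge0,\qquad x(B)\ge1\quad(B\in\mathcal B)$$
is TDI. A *maximum packing* then consists of $\tau(w)$ members, with repetitions, using each element $e$ at most $w_e$ times.

**Corollary 5.1** *Let $\mathcal B$ have the max-flow min-cut property, and be given by an oracle that finds a minimum weight member for non-negative weights. Put $K_0:=384n^{11}$. The following can be found in polynomial time.*

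**a.** *A maximum packing for $kw$, for every $w\in\mathbb Z^n_+$ and every integer $k\ge K_0$.*

**b.** *A maximum packing for $w$, provided every positive $w_e$ is at least $K_0$ and every minimal cover has weight either $\tau(w)$ or at least $\tau(w)+K_0$.*

**c.** *A maximum packing with at most $2n-1$ distinct members, for all but an $\varepsilon$-fraction of the weights in $\{1,\dots,N\}^n$, provided $0<\varepsilon\le1$ and $N\ge64n^6/\varepsilon$.*

**Proof.** The oracle solves the separation problem. The polyhedron is full dimensional and integral, its vertices are the minimal covers, and its recession cone is the non-negative orthant. Its edges therefore have $0,\pm1$ directions. Apply Theorem 1.1 with $\Delta\le2n$.

Q.E.D.

### II. Polytopes with the integer decomposition property

A lattice polytope $Q$ has the *integer decomposition property* if every integer point of $tQ$ is a sum of $t$ integer points of $Q$, for all positive integers $t$.

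**Corollary 5.2** *Let $Q\subseteq\mathbb R^m$ be a 0-1 polytope with this property, given by an optimization oracle. Suppose that, within its affine hull, $Q$ is described by integer inequalities whose coefficients and right hand sides have absolute value at most $\gamma$. There is a threshold, polynomial in $m$ and $\gamma$, such that the following holds for every integer $k$ above it. For every integer point $w\in tQ$, one can write $kw$ as a sum of $kt$ vertices in polynomial time, with multiplicities in binary.*

**Proof.** The Hilbert basis of the cone over $\{1\}\times Q$ consists of the vectors $(1,v)$ with $v$ a vertex. This cone is $(m+1,(m+1)\gamma)$-bounded. Apply Theorem 3.1 to $k(t,w)$.

Q.E.D.

### III. Common bases

The common base polytope of two strongly base orderable matroids has the integer decomposition property. This follows from Davies and McDiarmid (1976), whose proof uses the exchange bijections of the matroids.

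By Edmonds (1970), this polytope is described by the rank and non-negativity constraints, and one can optimize over it with independence oracles. Suppose the ground set, of size $m$, splits into $t$ bases in each matroid. Corollary 5.2 then finds $kt$ common bases covering every element exactly $k$ times, for every $k$ above a polynomial in $m$. It needs only the independence oracles.

## 6. Other remarks

### I. Systems that are not TDI

For a Hilbert basis, the content of Theorem 3.1 is algorithmic. Its proof also gives an existence theorem under a much weaker hypothesis.

It is classical that the lattice points deep enough in a cone belong to the monoid of any set generating both the cone and the lattice. The device of setting generators aside goes back to this result; see Khovanskii (1992). The bounds of Aliev and Henk (2010) on the required depth involve determinants, and can be exponential for 0-1 vectors. If the lattice of every face is generated, a polynomial in $n$ and $\Delta$ suffices.

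**Theorem 6.1** *Let $S\subseteq\mathbb Z^n\setminus\{0\}$ consist of vectors of length at most $\alpha$. Suppose that $C=\operatorname{cone}(S)$ is pointed, and is defined in its linear hull by inequalities $gv\ge0$ $(g\in G)$, with $g$ integer and $\|g\|\le\beta$. Suppose also that $S\cap F$ generates the lattice $\Lambda(F)$ for every face $F$.*

*If $w\in C\cap\mathbb Z^n$ satisfies $gw=0$ or $gw\ge24n^{11}\Delta^4$ for every $g\in G$, then $w$ is a non-negative integer combination of $S$.*

**Proof.** We first check that the combinations of Lemma 1 exist with $S$ in place of $H(C)$. Take any $a(F)\in S\cap F$, and let $z(F)$ be a sum of $\dim F$ linearly independent elements of $S\cap F$. Then (3.1) and (3.2) hold for $S$.

Only the term $\rho\,u(F,F')$ needs a substitute. The values of $\ell$ on $S\cap F$ generate the cyclic group of order $\ell(a)$. So some sum $c$ of fewer than $\ell(a)$ elements of $S\cap F$ satisfies
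$$\ell(c)=\rho+m'\ell(a)$$
for an integer $m'$, and necessarily $0\le m'\le\Delta$. Replace (3.3) by
$$v':=v-ma-c+m'a+\Delta^2z(F').$$
Since $gc\le\Delta^2$ for $g\in G$, we again have $v'\in F'$. The added terms have weight at most $\Delta+(n-1)\Delta^2\le n\Delta^2$. Thus the bound of Lemma 1 is unchanged.

The elements of $H(C)$ have length at most $n\alpha$. By Theorem 2.1, the lattice of every face has a basis of that length. Now repeat the proof of Theorem 3.1 with $n\alpha$ in place of $\alpha$, choosing the vectors $a_i$ in $S$ by Carathéodory's theorem. The threshold becomes $24n^7(n\Delta)^4$.

Q.E.D.

The set $S=\{\alpha-1,\alpha\}\subseteq\mathbb Z$ shows that the threshold must grow at least quadratically in $\Delta$.

Following Abdi, Cornuéjols, Guenin and Tunçel (2021), call a system *totally dual $p$-adic* if every integer objective function with a finite optimum has an optimal dual solution whose denominators are powers of $p$. Related relaxations of TDI-ness are studied by Guenin and Tunçel (2025).

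**Corollary 6.2** *Suppose an $(\alpha,\beta)$-bounded system is totally dual $p$-adic for two different primes. Then every integer objective function with a finite optimum has a $1/k$-integral optimal dual solution, for every integer $k\ge24n^{11}\Delta^4$.*

**Proof.** Let $S$ be the set of non-zero rows active at an optimal vertex for $w$. Let $F$ be a face of $\operatorname{cone}(S)$, and let $c\in F\cap\mathbb Z^n$. The non-zero rows used by an optimal dual solution for $c$ lie in $S\cap F$. So the lattice generated by $S\cap F$ contains multiples of $c$ by powers of both primes, and hence contains $c$. These vectors $c$ generate $\Lambda(F)$. Apply Theorem 6.1 to $kw$.

Q.E.D.

### II. What is left

We have not tried to optimize the exponents. The solutions in Theorem 1.1a and b have polynomially many positive variables, but we do not obtain Sebő's bound $2n-2$ for them.

Two questions seem more substantial. Can the algorithmic threshold $K$ be replaced by an absolute constant? And can it be made independent of $\beta$? The second would extend Corollary 5.2 to all 0-1 polytopes with the integer decomposition property, however large their facet coefficients.
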